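# Individually Optimal Multi-Agent Path Finding Is Fixed-Parameter Tractable on Planar Graphs, with a Near-Tight Dependence on the Number of Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal solvers for Multi-Agent Path Finding (MAPF) typically start by asking whether all agents can follow shortest paths without waiting. On 2D grids with holes, finding such an *individually optimal solution* is easy with two directions of motion and NP-hard with three. We determine how the difficulty depends on the number of agents $N$.

First, we solve the problem on every $n$-vertex planar graph, with no restriction on directions, in time $2^{O(N^2\log N)}n^{O(1)}$. On grids with three directions the time is $2^{O(N^2)}n^{O(1)}$. Second, under the Exponential Time Hypothesis, no algorithm runs in time $2^{o(N^2)}n^{o(N)}$, even on grids with three directions. The exponent is therefore optimal for three directions, and optimal up to a logarithmic factor in general.

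The algorithm rests on a structural result: all the ways in which two agents on shortest paths can avoid each other are captured by two-variable inequalities with only a constant number of unknown parameters. It also finds flowtime-optimal solutions on planar graphs in time $f(N,\Delta)\,n^{\Delta+O(1)}$, where $\Delta$ is the optimal total delay.

## Introduction

In Multi-Agent Path Finding (MAPF), agents on a graph must be brought to their targets without collisions. Two measures of a solution are standard:

- *Makespan*: the latest arrival time.
- *Flowtime*, or *sum-of-costs*: the sum of the arrival times.

Flowtime is at least the sum of the agents' start-to-target distances. Let $\Delta$ be the amount by which the optimum exceeds this bound. A solution that meets the bound is *individually optimal*. Every flowtime-optimal solver must decide whether one exists, and solvers such as Conflict-Based Search (Sharon et al. 2015) do so before considering any higher cost.

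Even this first step can be expensive. Two agents may have exponentially many pairs of shortest paths, all of which collide. Solvers handle such *pairwise symmetries* with rules for particular patterns, such as rectangles and corridors (Li et al. 2021). We give a complete description of how two agents on shortest paths interact in a planar graph, and use it to find individually optimal solutions in nearly the best possible time. Throughout, $N$ is the number of agents and $n$ is the number of vertices.

| Paper | Graphs | Directions | Complexity of deciding $\Delta=0$ |
|---|---|---|---|
| Joint search (folklore) | all | any | $n^{O(N)}$ |
| Geft (2023) | grids with holes | 2 | $O(Nn)$ |
| Geft (2023) | grids with holes | 3 | NP-hard |
| **This work** | grids with holes | 3 | $2^{O(N^2)}n^{O(1)}$; not $2^{o(N^2)}n^{o(N)}$ |
| **This work** | planar | any | $2^{O(N^2\log N)}n^{O(1)}$ |

*Table 1: Finding individually optimal solutions. Our lower bound assumes the Exponential Time Hypothesis (ETH).*

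### Previous work and remaining questions

Time-optimal MAPF is NP-hard on planar graphs (Yu 2016) and on grids (Banfi, Basilico, and Amigoni 2017; Demaine et al. 2019). Geft (2023) showed that deciding $\Delta=0$ is already NP-hard on grids with holes and three directions. He also gave a polynomial algorithm for two directions, and suggested developing it into stronger symmetry reasoning for the general problem. We take up two questions that this work leaves.

**Beyond two directions.** The two-direction algorithm works because agents that can meet while moving must keep their left-to-right order. In general the order is not prescribed. Two agents may travel together, cross, meet head-on, or wind around obstacles.

Algorithms that are *fixed-parameter tractable* (FPT) in $N$, meaning that they run in time $f(N)n^{O(1)}$, are known for makespan and total distance on obstacle-free grids (Eiben, Ganian, and Kanj 2023; de Berg et al. 2026). There is also an FPT result for discretized simple polygons (Deligkas et al. 2026). These environments have no holes. On general graphs, makespan minimization is FPT if the makespan is a parameter as well (Fioravantes et al. 2024).

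The closest result that allows holes is due to Pilipczuk, Stamoulis, and Włodarczyk (2025). They find $N$ *vertex-disjoint* shortest paths in a planar graph in time $2^{O(N\log N)}n^{O(1)}$. This does not cover MAPF, where paths may cross at different times and the time-expanded graph need not be planar.

Our first question **(Q1)** is whether finding an individually optimal solution is FPT in $N$ on arbitrary grids with holes.

**The number of agents needed for hardness.** Geft (2023) compares reductions by how many agents they use. His uses one agent per clause of a planar formula. For total distance, Geft and Halperin (2022) give a linear reduction and a single-exponential lower bound under ETH. Our second question **(Q2)** is how large a formula $N$ agents can encode, that is, what the best possible dependence on $N$ is.

### Contribution

We answer Q1 positively for all planar graphs, even with one-way edges (Theorem 2). The running time is exponential only in the number of pairs of agents whose shortest paths can conflict. On grids, pairs whose shortest paths use only the same two perpendicular directions need not be counted. Polynomial-time solvability for two directions is thus the case in which the parameter is zero. The algorithm extends to flowtime-optimal MAPF with any fixed $\Delta$ (Corollary 1).

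For Q2, we encode an $m$-clause formula with only $O(\sqrt m)$ agents, on a grid with $2^{O(\sqrt m)}$ cells (Theorem 1). Under ETH, the quadratic exponent is therefore necessary. In particular, the timed problem is strictly harder than the vertex-disjoint one. The lower bound also applies to minimizing makespan or flowtime, even with only two teams of agents.

Several of our tools are known. Representing planar flows by potentials on faces is classical (Khuller, Naor, and Klein 1993), and Schrijver (1991, 1994) used related systems for disjoint paths of a given topological type. The region in which two agents can meet appears in the generalized rectangle reasoning of Li et al. (2021). Our main new step is to cover that region by at most twelve pieces, each of which lies in a disc or an annulus that the two paths cross in a simple way.

## Problem Definition

An instance consists of a graph $G$ with $n$ vertices and agents $r_1,\dots,r_N$ with distinct starts and distinct targets. Edges may be one-way, and distances respect their directions. In each time step an agent waits or traverses an edge. After its final arrival it stays at its target.

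A solution must avoid *vertex conflicts*, where two agents are at one vertex at the same time, and *edge conflicts*, where two agents swap along an edge. It is *individually optimal* if each agent's arrival time equals its start-to-target distance.

A *grid with holes* is a finite subgraph of the square grid. We restrict the directions of motion by making edges one-way.

**2-colored MAPF.** In this variant there are two teams, and a team's targets may be assigned to its members in any way.

**Interacting pairs.** Two agents *interact* if they have shortest paths that conflict when followed without waiting. On a grid, two agents are *parallel* if there are one horizontal direction and one vertical direction such that all shortest paths of both agents use only these.

## Hardness Results

**Theorem 1.** *Unless ETH fails, no algorithm decides in time $2^{o(N^2)}n^{o(N)}$ whether an instance on a grid with holes has an individually optimal solution, even with only three directions of motion. The same bound holds for minimizing makespan or flowtime, including in 2-colored MAPF.*

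**Bounded 1-in-3-SAT.** The input is a formula with $m$ clauses, each having three literals on distinct variables. Each variable occurs at most $\delta$ times, for an absolute constant $\delta$. The task is to make exactly one literal true in every clause. By the sparsification lemma (Impagliazzo, Paturi, and Zane 2001) and the standard linear-size reductions, ETH rules out time $2^{o(m)}$.

**Crossing systems.** Our intermediate problem is in the spirit of the traffic crossings of Dasler and Mount (2015). A *crossing system* is an $M\times M$ array of *sites*. Each site has four integer variables, called *ports*: an entry $a$ and an exit $a'$ for its row, and an entry $b$ and an exit $b'$ for its column. Each port has a prescribed domain contained in $[-U,U]$.

A site is either *plain*, which requires $a=a'$ and $b=b'$, or a *junction*, which requires

$$a\le a',\qquad b\le b',\qquad (a'\le b\ \text{ or }\ b'<a).$$

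An exit and the next entry in the same row or column are either unrelated or *linked* by an equation $\text{entry}=\text{exit}+d$. We call $d$ the *shift* of the link. The task is to satisfy all these constraints.

**Reduction outline.** We first turn the formula into a matrix of bits, with two linear inequalities for each row and each column. We then build a crossing system that evaluates these inequalities. Finally, each row and column of the system becomes one agent. An agent stores a number in its choice among many parallel lanes, so it carries many bits at once.

**The details.** Fix an integer $\rho$ with $1\le\rho\le\sqrt m$.

**Lemma 1.** *The formula can be transformed into an equivalent crossing system with $M=O(m/\rho)$ and $4\le U\le 2^{O(\rho)}$.*

*Proof.* *The matrix.* We use a grouping argument similar to that of Cygan et al. (2017). Place the variables one at a time into rows, at most $\rho$ per row, keeping the variables of each clause in different rows. A variable is barred from at most $3m/\rho$ full rows and $2\delta$ others, so $O(m/\rho)$ rows suffice.

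Next place the clauses into columns, at most $\rho$ per column, so that no two clauses in a column have variables in a common row. A clause is barred from at most $m/\rho$ full columns and $3\delta\rho$ others. Since $\rho\le m/\rho$, again $O(m/\rho)$ columns suffice.

Each matrix entry now corresponds to at most one occurrence of a literal. Give each entry a bit $z$, representing the value of that occurrence. Satisfiability is expressed by $O(\rho)$ equations in each row and column. Rows have equations $z=z'$ or $z+z'=1$, which make the occurrences of a variable consistent. Columns have equations $z+z'+z''=1$.

In each row and column, multiply the $e$-th equation by $3^e$ and add the equations. The two sides of each equation differ by at most 2, so the sum holds only if all the equations do: otherwise, reduce modulo $3^{e+1}$ for the first violated $e$.

Complementing bits with negative coefficients, write the sum as $\sum_q w_q\lambda_q=t$, where $w_q\ge0$ and each $\lambda_q$ is a bit or its complement. This is equivalent to two inequalities, which we call *budgets*:

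$$\sum_q w_q\lambda_q\le t,\qquad \sum_q w_q(1-\lambda_q)\le \sum_q w_q-t.$$

Let $S=2^{O(\rho)}$ bound all the sums $\sum_q w_q$, and put $U=S+4$.

*Gates.* We check the budgets with a network of gates. A *wire with offset* $d\ge 0$ runs from an output of one gate to an input of another and requires $\text{input}\ge\text{output}+d$. Offsets are 0 unless stated. Each gate is a single junction.

- **Split** fixes $a=-U$, and has input $a'$ and outputs $b,b'$. Its constraint is $a'\le b\le b'$.
- **Max** is the same junction, with inputs $a',b$ and output $b'$.
- **Test** fixes $a=0$, and has data input $a'$, flag input $b$, and output $b'$. If $b\ge0$, then $b'\ge a'$. For any $a'\ge0$, both $b=b'=a'$ and $b=b'=-2$ are feasible.
- **Choice** has domains $a,b\in\{-3,-1\}$ and outputs $a',b'\in\{-2,0\}$. At least one output is 0. Either output can be the only one equal to 0, by taking $(a,a',b,b')=(-3,-2,-1,0)$ or $(-1,0,-3,-2)$.

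Each matrix entry gets a module containing one Choice gate, whose outputs are the *flags* of $z$ and $1-z$. Each flag passes through a Split and serves one row budget and one column budget.

Each budget passes a running total through the modules of its row or column. In a module, the total enters a Split. One copy goes to the data input of a Test, along a wire whose offset is the weight of this module's term. The flag input of the Test receives the flag of the term's literal. The other copy and the output of the Test enter a Max, which outputs the new total. The first total is fixed to 0, and the last must be at most the budget's right-hand side.

Suppose the network is satisfied. In each module, choose a literal whose flag is 0 and make it true. A total never decreases, and it increases by at least the weight of each true term. Hence all budgets hold.

Conversely, given bits that meet the budgets, set the flags of true literals to 0 and the others to $-2$. The network is then satisfied with the exact partial sums as totals, and with all gate inputs and outputs in $[-2,S]$.

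*Layout.* Apart from offsets and domains, there are constantly many kinds of modules. Each has constant size and is wired only to neighboring modules. Draw each kind on a tile of sites of one constant size, with wires crossing tile borders at fixed positions. Wires are axis-parallel paths that avoid other gates and meet only by crossing straight through a plain site. Give each wire at least one bend.

Call a wire segment *forward* if it runs in the direction of its row or column, and *backward* otherwise. We may assume that no bend joins two forward segments. Indeed, after refining the tile by a constant factor, we can replace such a bend by a small loop: overshoot the corner, turn three times the other way, and cross the wire itself. The successive segments are then forward, backward, backward, forward.

Restrict all ports on wires to values strictly between $-U$ and $U$. Make each bend a junction as follows.

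| Wire arrives at | Wire leaves from | Fixed port | Resulting constraint |
|---|---|---|---|
| $a'$ | $b$ or $b'$ | $a=-U$ | $a'\le b\le b'$ |
| $a$ | $b$ | $b'=U$ | $a\le a'\le b$ |
| $b'$ | $a$ or $a'$ | $b=-U$ | $b'<a\le a'$ |
| $b$ | $a$ | $a'=U$ | $b\le b'<a$ |

The fourth port is unrestricted. A bend thus requires exactly that the outgoing value be at least the incoming value, plus 1 if the wire turns from a column into a row.

Link consecutive sites along each wire. The first link has shift equal to the wire's offset. The link after each column-to-row bend has shift $-1$, and the other links have shift 0. All remaining sites are plain, and all remaining ports are unrestricted and unlinked.

Each drawn wire implies its inequality. Conversely, if the inequality holds with both ends in $[-2,S]$, we put all its slack at one bend and obtain values in $[-2,S+1]$ along the wire. ∎

We now build the grid. Describe a cell $(x,y)$ by $u=x-y$ and $v=x+y$, so that cells are the integer pairs $(u,v)$ of equal parity. Moves right, up, and down add $(1,1)$, $(-1,1)$, and $(1,-1)$, respectively.

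Put $L=100U$ and $T=(2M+1)L$. For $1\le i,j\le M$, create the following agents.

- *Row agent* $i$ goes from $(u,v)=(Li,-Li)$ to $(Li,\,T-Li)$. Its *band* is $|u-Li|\le 8U+16$.
- *Column agent* $j$ goes from $(-Lj,Lj)$ to $(T-Lj,\,Lj)$. Its band is $|v-Lj|\le 8U+12$.

To arrive by time $T$, a row agent must increase $v$ at every step, and a column agent must increase $u$ at every step. Call such paths *monotone*. They never move left.

The two bands intersect in *block* $(i,j)$, where we use the coordinates $\bar u=u-Li$ and $\bar v=v-Lj$. The free cells of a block are:

- row lane $a$, given by $\bar u\in\{8a-4,8a-3\}$, for each $|a|\le U$;
- column lane $b$, given by $\bar v\in\{8b,8b+1\}$, for each $|b|\le U$;
- if site $(i,j)$ is a junction, the *corridor* $-8U-4\le\bar u=\bar v\le 8U$.

Between consecutive blocks of a band, we free monotone paths inside the band. For a link with shift $d$, join lane $c$ to lane $c+d$ whenever both values lie in their domains. We use translates of a single path, so an agent cannot switch between them.

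For unrelated ports, join every permitted exit lane to one cell midway between the blocks, and join that cell to every permitted entry lane. In the same way, join each start to the permitted entry lanes of its first block, and the permitted exit lanes of the last block to the target. The value of $L$ leaves room for these paths. All other cells are obstacles.

**Lemma 2.** *The crossing system is satisfiable if and only if there is a solution in which every agent arrives by time $T$. Moreover, a monotone path from an agent's start stays in that agent's band.*

*Proof.* Consider a monotone row agent in a block. Call the levels $\bar v\equiv4\pmod 8$ *checkpoints*. They include the block's first and last levels. On a checkpoint, the only free cells of the block are the lane cells $\bar u=8a-4$, and eight moves from such a cell cannot leave the band.

Changing lanes between consecutive checkpoints therefore takes eight identical moves. After two of them, the agent has $\bar v\equiv6$ and $\bar u\equiv2$ or $6\pmod 8$. This cell is on no lane, so it is on the corridor, and all eight moves follow the corridor.

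Suppose the agent enters in lane $a$ and leaves in lane $a'$. In a plain block we get $a=a'$. In a junction we get $a\le a'$, and the agent visits every corridor cell with $\bar u\in[8a-4,8a'-4]$.

The same argument applies to a column agent, with checkpoints $\bar u\equiv0\pmod 8$. In a junction it visits every corridor cell with $\bar u\in[8b,8b']$. Between blocks, agents stay in their bands, and the connecting paths enforce the domains and links.

In block $(i,j)$, the row agent reaches a cell at time $\bar v+Li+Lj$, and the column agent reaches it at time $\bar u+Li+Lj$. So they have a vertex conflict exactly when they share a cell with $\bar u=\bar v$. At a junction, the two intervals above must therefore be disjoint, which means $a'\le b$ or $b'<a$. Thus a MAPF solution satisfies the system.

Conversely, given a satisfying assignment, let each agent follow its entry lane, then the corridor if needed, and then its exit lane. The cells with $\bar u=\bar v$ visited by the two agents lie in $[8a-4,8a'-3]$ and $[8b,8b'+1]$, respectively. These intervals are disjoint at both kinds of sites. Bands meet only in blocks, so there is no vertex conflict.

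Finally, all agents start on cells with even $x+y$ and move at every step until time $T$. They are never adjacent, so there is no edge conflict. ∎

**Size of the construction.** There are $N=2M=O(m/\rho)$ agents. The grid lies in a box of $O(M^2L^2)\le m^2\,2^{O(\rho)}$ cells, and it can be built in time $m^{O(1)}2^{O(\rho)}$.

*Proof of Theorem 1.* Take $\rho=\lfloor\sqrt m\rfloor$, so that $N=O(\sqrt m)$ and $n=2^{O(\sqrt m)}$. If some agent's distance exceeds $T$, the formula is unsatisfiable by Lemmas 1 and 2. Otherwise all distances equal $T$, and the following are equivalent:

- the formula is satisfiable;
- there is an individually optimal solution;
- there is a solution of makespan at most $T$;
- there is a solution of flowtime at most $NT$.

An algorithm with running time $2^{o(N^2)}n^{o(N)}$ would therefore decide the formula in time $2^{o(m)}$.

For 2-colored MAPF, let the row agents and the column agents be the two teams. Under any assignment of targets, the row team must increase the sum of its $v$-coordinates by $MT$. The column team must do the same for $u$. Flowtime at most $NT$, and in particular makespan at most $T$, thus forces all paths to be monotone. By Lemma 2, every agent then ends at its original target. ∎

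Taking $\rho=\Theta(\log m)$ instead gives a polynomial-time reduction with $O(m/\log m)$ agents. So ETH rules out time $n^{o(N)}$ even when $n$ is polynomial in $N$.

## Efficiently Finding Individually Optimal Solutions on Planar Graphs

**Theorem 2.** *Consider a MAPF instance on a planar graph, possibly with one-way edges, that has $k$ interacting pairs of agents. In time $k^{O(k)}n^{O(1)}$, and hence in time $2^{O(N^2\log N)}n^{O(1)}$, one can find an individually optimal solution or report that none exists. On grids with holes, moreover:*

*(i) parallel pairs need not be counted in $k$;*

*(ii) with three directions of motion, the time is $2^{O(k)}n^{O(1)}\le 2^{O(N^2)}n^{O(1)}$.*

**Preliminaries.** We may assume that $G$ is connected and that every agent can reach its target. We solve a slightly more general problem about *trips*. A trip has a start, a target, and an integer departure time, and it follows a shortest path without waiting.

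Subdivide every edge and double all departure times. An edge conflict becomes a meeting at a midpoint. Original vertices are visited at even times, and midpoints at odd times.

For each trip $i$, attach a new leaf $s_i$ by a one-way edge into its start, and a new leaf $g_i$ by a one-way edge out of its target. The trip now departs from $s_i$, one time unit earlier. We call these leaves its *terminals*. Fix a plane straight-line drawing, viewed on the sphere. For grids, use the natural drawing with very short new edges.

A *route* of trip $i$ is a shortest $s_i$–$g_i$ path. Let $\varphi_i(v)$ be the departure time plus the distance from $s_i$ to $v$, which may be infinite. Routes of $i$ and $j$ *collide* if they share a vertex $v$ with $\varphi_i(v)=\varphi_j(v)$. Each trip may also have *forbidden* vertices, and a route avoiding them is *admissible*. We seek admissible routes, one for each trip, no two of which collide.

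For Theorem 2, each agent makes one trip, departing at time 0. For $i\ne j$, we forbid $r_j$'s target to $r_i$ if $r_i$'s distance to it is at least $r_j$'s. This accounts for agents that have already arrived. The desired families of routes are then exactly the individually optimal solutions.

**Heights.** Regard a route as a unit flow, and fix a reference route $R_i$ for each trip. An integer function $h_i$ on the faces, equal to zero on the outer face, defines a unit $s_i$–$g_i$ flow on directed edges:

$$f_i(e)=R_i(e)+h_i(\text{left face of }e)-h_i(\text{right face of }e).$$

Every integer unit flow arises in this way, because the face boundaries generate the integer circulations of a plane graph. We require

$$\begin{aligned}&f_i(e)\ge0&&\text{if some route of } i \text{ traverses } e,\\ &f_i(e)=0&&\text{if no route of } i \text{ uses } e \text{ in either direction, or } e \text{ has a forbidden end.}\end{aligned}\tag{1}$$

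The directed edges traversed by routes of $i$ form an acyclic graph, and a nonnegative integer unit flow in an acyclic graph is a path. So the integer solutions of (1) correspond exactly to the admissible routes. We call $h_i$ the *height function* of the route.

All auxiliary curves below avoid vertices, cross edges transversally, and begin and end inside faces. Let $\langle P,\gamma\rangle$ be the number of times a curve $\gamma$ crosses a route $P$ from right to left, minus the number of crossings from left to right. If $\gamma$ runs from face $F$ to face $F'$ and $P_i$ has height function $h_i$, then

$$\langle P_i,\gamma\rangle=\langle R_i,\gamma\rangle+h_i(F')-h_i(F).\tag{2}$$

**Zones.** For two trips $i,j$, let $W_{ij}$ be the set of vertices at which some route of $i$ collides with some route of $j$. A *zone* for this pair is a connected open polygonal set $\Omega$ with two properties.

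- **(Z1)** Every route of $i$ or $j$ meets $\Omega$ in at most one open arc. Routes of $i$ and $j$ that do not collide are disjoint within $\Omega$.
- **(Z2)** The four terminals lie outside $\Omega$. The terminals of $i$ can be matched with those of $j$ so that matched terminals lie in the same component of the complement of $\Omega$.

For example, a small disc around a vertex of $W_{ij}$ is a zone.

**Algorithm.** For each pair with $W_{ij}\ne\emptyset$, cover $W_{ij}$ by at most twelve zones (Lemma 3). Assign each vertex of $W_{ij}$ to one zone containing it, and discard unused zones.

Choose a base point in each zone $\Omega$. A *corner* at a vertex $v$ is the sector between two consecutive edges at $v$. For every vertex $v$ assigned to $\Omega$ and every corner $\alpha$ at $v$, choose a curve $\gamma_\alpha$ inside $\Omega$ from the base point to $\alpha$. The curves for the corners of one vertex coincide until they enter a small disc around it, and then stay in that disc. With $F_\alpha$ denoting the face containing $\alpha$, put

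$$H_i(\alpha)=h_i(F_\alpha)+\langle R_i,\gamma_\alpha\rangle,$$

and define $H_j(\alpha)$ likewise. Each of these is one variable plus a known constant.

Give the zone a sign $\sigma_\Omega\in\{-1,1\}$ and an integer unknown $c_\Omega$. For every vertex assigned to $\Omega$, and all corners $\alpha,\beta$ at that vertex, impose

$$c_\Omega\le H_i(\alpha)+\sigma_\Omega H_j(\beta)\le c_\Omega+1.\tag{3}$$

For each choice of the signs, search for an integer solution of (1) and (3) using Lemma 5. If one is found, output its routes. If all choices fail, report that there is no solution.

**Correctness.** We first show that a constant number of zones suffices.

**Lemma 3.** *For any two trips, $W_{ij}$ can be covered by at most twelve zones, which can be computed in polynomial time.*

*Proof.* Write $W=W_{ij}$ and assume $W\neq\emptyset$. Define

$$A=\{v:\varphi_i(v)<\varphi_j(v)\},\quad Z=\{v:\varphi_i(v)=\varphi_j(v)<\infty\},\quad B=\{v:\varphi_i(v)>\varphi_j(v)\}.$$

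We have $s_i\in A$, $s_j\in B$, and $W\subseteq Z$. No terminal lies in $W$.

Along a shortest path from $s_i$, each step increases $\varphi_i$ by one and $\varphi_j$ by at most one. Such a path therefore visits $A,Z,B$ in this order, possibly omitting some. Likewise, a shortest path from $s_j$ visits $B,Z,A$ in this order. It follows that $G[A]$ and $G[B]$ are connected. Since $W\ne\emptyset$, we also have $g_i\in Z\cup B$ and $g_j\in Z\cup A$.

*Case 1: $g_i\in B$ and $g_j\in A$.* Exactly one face $\Omega$ of the plane graph $G[A]\cup G[B]$ is incident with both of its components. The part of any route outside this graph is one open arc joining the two components, so it lies in $\Omega$. In particular, $W\subseteq\Omega$.

If routes of $i$ and $j$ meet in $\Omega$, they share either a vertex of $Z$ or an edge $vw$ with $v\in A$ and $w\in B$. The first alternative is a collision. In the second, $i$ goes from $v$ to $w$ and $j$ goes from $w$ to $v$. Then

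$$\varphi_i(v)<\varphi_j(v)=\varphi_j(w)+1<\varphi_i(w)+1=\varphi_i(v)+2.$$

This is impossible, since $\varphi_i(v)$ and $\varphi_j(v)$ have equal parity. So (Z1) holds. Matching $s_i$ with $g_j$ and $g_i$ with $s_j$ gives (Z2). One zone suffices.

*Case 2: $g_i\in Z$ or $g_j\in Z$.* By symmetry, assume $g_i\in Z$.

Suppose a route of $i$ visits $v\in Z$ and later $w\in W$. Trip $j$ can reach $v$ at the same time, follow this route to $w$, and continue along one of its own routes. Thus $v\in W$, and the segment from $v$ to $w$ also belongs to a route of $j$. The same holds with $i$ and $j$ exchanged.

Consequently, every route meets $W$ in a subpath, possibly empty. Routes of $i$ enter $W$ from $A$, and routes of $j$ enter it from $B$. Both trips use the same directed edges within $W$. Let $G_W$ be the graph on $W$ formed by these edges.

We claim that $G_W$ has at most two connected components. Suppose it has three, and take a route of $i$ through each. After leaving $W$, these routes stay in $Z\setminus W$ until they reach $g_i$. Their final parts thus form a connected set $C\subseteq Z\setminus W$. The sets $A,B,C$ are disjoint and connected, and each is adjacent to all three components. This gives a $K_{3,3}$ minor, contradicting planarity.

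It remains to cover a component $K$ by six zones. If $K$ is a single vertex, use a disc. Otherwise, let $v_0$ and $v_1$ be vertices of $K$ with the smallest and the largest value of $\varphi_i=\varphi_j$. They are distinct. Cover each by a disc.

Let $Q$ be a thin open neighborhood of the drawing of $K$. Every route meets $Q$ in at most one open arc, and routes of $i$ and $j$ that meet in $Q$ collide at a vertex of $K$. Obtain $Q'$ from $Q$ by deleting:

- $v_0$ and all edges along which a route of $i$ or $j$ enters $v_0$;
- $v_1$ and all edges along which a route of $i$ or $j$ leaves $v_1$.

None of these edges belongs to $K$. If a route visits $v_0$, that is its first vertex in $K$. If it visits $v_1$, that is its last. The deletion therefore only trims the ends of its arc, so every component of $Q'$ satisfies (Z1).

Two route prefixes ending at $v_0$ join $s_i$ to $s_j$ outside $Q'$. Two route suffixes starting at $v_1$ join $g_i$ to $g_j$ outside $Q'$. Hence every component of $Q'$ satisfies (Z2).

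Finally, we count the components of $Q'$ that contain vertices of $K$. Around $v_0$, two edges along which $i$ enters cannot alternate with two edges along which it leaves. Otherwise, route prefixes ending with the two entering edges would contain a cycle separating the two leaving edges. But both leaving edges continue to $g_i$ through vertices later than all vertices of that cycle.

The edges of $K$ at $v_0$ are leaving edges for both trips. So all entering edges of $i$ lie in one gap between consecutive edges of $K$, and the same holds for $j$. The edges of $K$ at $v_0$ therefore lie in at most two components of $Q'$. By the symmetric argument, so do those at $v_1$.

Every component of $K-\{v_0,v_1\}$ is attached to $v_0$ or $v_1$ by an edge of $K$. Thus at most four components of $Q'$ cover the remaining vertices.

All these sets are obtained from distance computations and polygonal operations on the drawing, which take polynomial time. ∎

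**Lemma 4.** *Two routes $P_i,P_j$ do not collide if and only if every zone $\Omega$ used for their pair has a sign $\sigma_\Omega$ and an integer $c_\Omega$ for which their height functions satisfy (3).*

*Proof.* By (2), $H_i(\alpha)$ differs from $\langle P_i,\gamma_\alpha\rangle$ by an amount that is constant over the zone. So $H_i$ is constant on the corners of a vertex that $P_i$ avoids. It takes two consecutive values on the corners of a vertex that $P_i$ visits. The same holds for $j$.

If the routes collide at $v$, then $H_i(\alpha)+\sigma_\Omega H_j(\beta)$ takes three values as $\alpha$ and $\beta$ range over the corners of $v$. Hence (3) fails for every sign and every $c_\Omega$.

Now suppose they do not collide, and fix a zone $\Omega$. Let $X$ and $Y$ be the components of its complement that contain the two matched pairs of terminals. Let $\Omega'\supseteq\Omega$ be the sphere minus $X\cup Y$. The parts of a route before and after its arc in $\Omega$ are connected and contain terminals. Hence that arc has both ends in $X\cup Y$. There are two possibilities.

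- If $X=Y$, then $\Omega'$ is an open disc, and the arcs are at most two disjoint cross-cuts of it.
- If $X\ne Y$, then $\Omega'$ is an open annulus. Each route joins $X$ and $Y$, so both arcs exist. They are disjoint and run between the two boundaries.

In either case, some component $D$ of $\Omega'$ minus the arcs borders exactly one side of each arc. Choose $\sigma_\Omega$ so that entering $D$ across either arc contributes the same sign to $\langle P_i,\gamma\rangle+\sigma_\Omega\langle P_j,\gamma\rangle$. Entries into $D$ and exits from it alternate, so

$$\bigl|\langle P_i,\gamma\rangle+\sigma_\Omega\langle P_j,\gamma\rangle\bigr|\le1\qquad\text{for every curve }\gamma\text{ in }\Omega .$$

Apply this to the curve that follows $\gamma_\alpha$ backward and then $\gamma_{\alpha'}$, for any two corners at vertices assigned to $\Omega$. It shows that all the values $H_i(\alpha)+\sigma_\Omega H_j(\alpha)$ lie in $\{c_\Omega,c_\Omega+1\}$ for some integer $c_\Omega$.

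At each assigned vertex at least one route is absent, so $H_i$ or $H_j$ is constant on its corners. Every value $H_i(\alpha)+\sigma_\Omega H_j(\beta)$ is therefore among the values just bounded. This proves (3). ∎

The unknowns $c_\Omega$ may have many possible values, because routes can wind around obstacles. Enumerating them would put $k$ in the exponent of $n$. To avoid this, we use the following result: a solution of a mixed-integer linear system with $p$ integer variables and any number of real variables can be found, or ruled out, in time $p^{O(p)}$ times a polynomial in the input length (Lenstra 1983; Kannan 1987).

Simply allowing real heights would be unsound, since (3) may contain sums of two heights. The next lemma handles this. Its criterion for fixed $c$ is known (Schrijver 1991; Lahiri and Musuvathi 2005), and we include a proof. Here a *literal* is a variable $z$ or its negative $-z$.

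**Lemma 5.** *Consider a system of inequalities $\ell'-\ell\le b$, where $\ell,\ell'$ are literals, and each $b$ is an integer constant, possibly plus or minus one of $p$ further unknowns $c_1,\dots,c_p$. An integer solution can be found or ruled out in time $p^{O(p)}$ times a polynomial. If $c$ is given, polynomial time suffices.*

*Proof.* Form a digraph on the literals. Each inequality contributes the arcs $\ell\to\ell'$ and $-\ell'\to-\ell$, both of weight $b$. For fixed integer $c$, we claim that an integer solution exists exactly when both of the following hold.

- **(a)** There is no negative cycle.
- **(b)** Whenever a walk from $\ell$ to $-\ell$ and a walk from $-\ell$ to $\ell$ both have odd weight, their total weight is at least 2.

Condition (a) is clearly necessary. For (b), walks of odd weights $w,w'$ imply $-2\ell\le w-1$ and $2\ell\le w'-1$ for integer $\ell$, so $w+w'\ge2$.

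Conversely, (a) gives an integer potential $\pi$ with $\pi(\ell')-\pi(\ell)\le b$ on every arc. Then $y(\ell)=(\pi(\ell)-\pi(-\ell))/2$ is a half-integral solution. Round each nonintegral variable up or down. An inequality can become false only if it is tight, both its literals are nonintegral, $\ell$ is rounded down, and $\ell'$ is rounded up.

Valid roundings are therefore the solutions of a 2-SAT instance, whose implications follow the tight arcs between nonintegral literals. If it is unsatisfiable, there are tight walks from some nonintegral $\ell$ to $-\ell$ and back. Their weights are the odd numbers $-2y(\ell)$ and $2y(\ell)$, contradicting (b). This proves the claim and gives the polynomial algorithm for fixed $c$.

To find $c$, try all $2^p$ parity vectors $\varepsilon$, writing $c=2c'+\varepsilon$. The parity of every arc weight is then known.

For each literal $\ell$, build an auxiliary digraph from two copies of the set of pairs (literal, parity). Within each copy, arcs follow the original arcs, keep their weights, and update the parity. Add an arc of weight 0 from $(-\ell,1)$ in the first copy to $(-\ell,0)$ in the second. Add an arc of weight $-2$ from $(\ell,1)$ in the second copy to $(\ell,0)$ in the first. Given (a), condition (b) says exactly that no auxiliary digraph has a negative cycle.

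A digraph has no negative cycle if and only if it has a feasible real potential. All arc weights are affine in $c'$. Thus (a) and (b) form a mixed-integer linear system of polynomial size, whose only integer variables are $c'_1,\dots,c'_p$. ∎

*Proof of Theorem 2.* By (1) and Lemma 4, the integer solutions over all choices of signs give exactly the admissible families of noncolliding routes. By Lemma 3 there are at most $12k$ zones, and hence at most $2^{12k}$ choices of signs.

For each choice, the system has polynomial size and the form required by Lemma 5, with $p\le12k$. A condition $z=0$ on the outer face is written as $z+z\le0$ and $-z-z\le0$. The total time is $k^{O(k)}n^{O(1)}$.

For (i), consider a parallel pair with $W_{ij}\ne\emptyset$, say moving right and down. Every move increases $x-y$ by one. Since the agents can meet, they start on the same diagonal, and they share a diagonal at every time until one of them arrives.

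Let $x_i(t)$ and $x_j(t)$ be their columns after $t$ original steps, with $x_i(0)<x_j(0)$. The difference changes by at most one per step. As in Geft (2023), the routes therefore avoid collision exactly when their order is preserved. Using brackets for indicators, this says

$$[x_j(t)\le\xi+1]\le[x_i(t)\le\xi]$$

for all columns $\xi$ and all $t\ge1$ up to the earlier arrival.

Up to sign, $[x_i(t)\le\xi]$ is the crossing number of $P_i$ with a ray running just before the relevant diagonal, from the outer face to just past column $\xi$. By (2), it equals $\pm h_i(F)$ plus a constant, for a known face $F$. The same holds for $j$. These inequalities thus have the form required by Lemma 5, and they replace the pair's zones without adding signs or unknowns.

For (ii), suppose that no route moves left. Apart from the terminal edges, which $P_i$ and $R_i$ share, each of these routes crosses a generic vertical line at most once, and from left to right. Applying (2) to a vertical ray gives $|h_i(F)|\le1$ for every face $F$.

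Once the signs are fixed, any one of the constraints (3) for a zone leaves at most six values for $c_\Omega$. We enumerate these $2^{O(k)}$ possibilities and apply the polynomial part of Lemma 5. ∎

**Corollary 1.** *For a solvable instance on a planar graph, a flowtime-optimal solution can be found in time $(N+\Delta)^{O((N+\Delta)^2)}\,n^{\Delta+O(1)}$.*

*Proof.* Try the delay bounds $d=0,1,2,\dots$ in turn. Call a step before an agent's final arrival *wasteful* if it does not decrease the agent's distance to its target. A solution with total delay at most $d$ has at most $d$ wasteful steps. A planar graph has $O(n)$ possible moves and waits, so there are $(O(Nn))^d$ ways to guess every agent's sequence of wasteful steps.

Before, between, and after these steps, an agent follows shortest paths with known endpoints. A guess therefore determines at most $N+d$ trips and all their times. Discard the guess if its total delay exceeds $d$ or if two of its wasteful moves conflict.

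A wasteful move occupies a known midpoint at a known time, and an agent that has arrived occupies its target from a known time onward. Forbid these vertices to the trips of other agents that would visit them at those times. All other conflicts are collisions between trips. We apply the algorithm above, whose analysis allows arbitrary departure times and forbidden vertices. ∎

## Discussion and Conclusion

We have shown that individually optimal MAPF on planar graphs is fixed-parameter tractable in the number of agents. Under ETH, the best dependence is $2^{\Theta(N^2)}$ on grids with three directions. For general planar graphs, a logarithmic gap in the exponent remains.

The proof also explains the frontier found by Geft (2023). Once a constant number of signs and integers are fixed for each interacting pair, the paths of all agents can be found in polynomial time, however many agents there are. With two directions, these choices are forced. With three, they are free enough to encode a formula of size $\Theta(N^2)$.

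Planarity cannot simply be dropped. Finding $N$ vertex-disjoint paths in an acyclic digraph is W[1]-hard (Slivkins 2010). Subdividing arcs to make the digraph layered, and extending all terminals to the first and last layers, turns this problem into individually optimal MAPF.

For positive delay, the exponent of $n$ in Corollary 1 grows with $\Delta$, so we do not obtain fixed-parameter tractability for unrestricted flowtime minimization. We have also not evaluated the algorithm experimentally. A natural next step is to let solvers branch on the parameters of zones. By Lemma 4, fixing these parameters eliminates all collisions between two agents on shortest paths at once, and every individually optimal solution survives in some branch.
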